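\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Variance of the total asymmetric loss]{An inequality for the variance of the total asymmetric loss under dependent prediction errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a single prediction with a symmetric unimodal error, the correction that minimizes the expected asymmetric linear loss is known to lower the variance of the loss as well. We prove this for the total loss of any number of dependent predictions. The correlations and the unit costs are arbitrary, and the error vector may follow any scale mixture of normal distributions with finite variance. The result comes with a dimension-free lower bound for the reduction, and it also covers the loss defining geometric quantiles. We then find two exact boundaries. For multivariate generalized Gaussian errors, the inequality holds if and only if the tails are at least as heavy as normal tails. Among convex, positively homogeneous, piecewise linear losses, our class cannot be enlarged if it is to remain closed under addition.
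\end{abstract}

\maketitle

\section{Introduction}\label{S1}

When overestimates and underestimates have different prices, a prediction error $z\in\RR$ is commonly evaluated by an \emph{asymmetric linear loss}
\[
\ell(z):=\begin{cases}k_1z,& z\ge0,\\ -k_2z,& z<0,\end{cases}
\qquad k_1,k_2>0 .
\]
Quantile regression \cite{KB} fits the coefficients of a model to this loss; for other asymmetric losses, see Refs.~\cite{Efron} and \cite{Zellner}. Yamaguchi, Yamaguchi, and Nishii \cite{YYN} instead left the predictor untouched and added to it the constant $C$ that minimizes $\Ex[\ell(Z+c)]$, where $Z$ is the prediction error. For generalized Gaussian errors, they found that this correction also lowers the variance:
\begin{equation}\label{eq:one}
\Va[\ell(Z+C)]\le \Va[\ell(Z)].
\end{equation}
Yamaguchi, Yamaguchi, and Hori \cite{YYH} extended \eqref{eq:one} to every symmetric density that is non-increasing on $[0,\infty)$. Both results concern one prediction. Here we treat any number of dependent predictions, a case in which, to our knowledge, no such inequality was known.

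Let $\hat y\in\RR^n$ be a vector of predictions of $y\in\RR^n$. We work under two assumptions.
\begin{enumerate}
\item[(I)] The error $\hat y-y$ is a realization of
\[
Z=SAG .
\]
Here $G$ is a standard normal vector in $\RR^n$, $A$ is an $n\times n$ matrix, and $S>0$ is a random variable independent of $G$ with $\Ex[S^2]<\infty$. We put $\Sigma:=AA^{\top}$.
\item[(II)] The loss is positive on $\RR^n\setminus\{0\}$ and has the form
\[
L(z)=h(z)-\ip pz,\qquad h(z):=\int|\ip vz|\,\mu(dv),
\]
where $p\in\RR^n$ and $\mu$ is a finite measure on the unit sphere. If $\Sigma$ is singular, we also require $\ip v{\Sigma v}>0$ for $\mu$-almost every $v$.
\end{enumerate}
The vector $p$ measures the asymmetry of the loss. The main example of (II) is a total loss $\sum_i\ell_i(z_i)$. The corrected prediction is $\hat y+C$, where
\[
C:=\arg\min_{c\in\RR^n}\Ex[L(Z+c)].
\]

There are two reasons to study this problem. (1) Inequality \eqref{eq:one} arose from the procurement of electricity \cite{YHI}. A buyer in such a market makes predictions for many time slots, the errors are correlated, and the risk lies in the total bill. Inequality \eqref{eq:one} controls the $n$ variances that enter the variance of this bill, but none of the $n(n-1)$ covariances. The correction can in fact increase a covariance (Example~\ref{ex:cov}). (2) Work on inventories with dependent demands, such as Refs.~\cite{CRZ} and \cite{VM}, asks how a risk-averse decision maker should depart from the decision that is best on average. It is natural to ask first whether moving to that decision from the raw prediction can add risk. Under (I) and (II) it cannot, if risk is measured by the variance.

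\begin{thm}\label{thm:main}
Under {\rm(I)} and {\rm(II)}, we have
\[
\Va[L(Z)]-\Va[L(Z+C)]\ \ge\ \frac{\Ex[S]}{\Ex[1/S]}\,\ip p{\Sigma p}\ \ge\ 0,
\]
where the fraction is $0$ if $\Ex[1/S]=\infty$. The two variances are equal if and only if $C=0$, which happens if and only if $p=0$.
\end{thm}

For total losses, the theorem reads as follows.

\begin{cor}\label{cor:sum}
Let $Z$ satisfy {\rm(I)} with $\Sigma_{ii}>0$ for all $i$. Let $\ell_i$ be the asymmetric linear loss with constants $k_{i1},k_{i2}$, and let $C_i$ be the quantile of $Z_i$ of level $k_{i2}/(k_{i1}+k_{i2})$. Then
\[
\Va\Bigl[\sum_{i=1}^n\ell_i(Z_i+C_i)\Bigr]\le \Va\Bigl[\sum_{i=1}^n\ell_i(Z_i)\Bigr],
\]
and the inequality is strict unless $k_{i1}=k_{i2}$ for all $i$.
\end{cor}

Thus one may correct each prediction separately, without knowing the correlations. Some condition on the joint distribution is nevertheless needed. In the multivariate version of the family studied in Ref.~\cite{YYN}, condition (I) is exactly the right one.

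\begin{thm}\label{thm:gg}
Let $n\ge2$, let $\Sigma$ be positive definite, and let $Z$ have a density proportional to
\[
\exp\bigl(-\ip z{\Sigma^{-1}z}^{\frac1{2a}}\bigr),\qquad a>0 .
\]
Then $\Va[L(Z+C)]\le\Va[L(Z)]$ holds for every loss satisfying {\rm(II)} if and only if $a\ge\frac12$.
\end{thm}

For $n=1$ the inequality holds for every $a>0$ by Ref.~\cite{YYN}. So the threshold at the normal distribution, $a=\frac12$, is an effect of dependence.

Condition (II) is also exact, in the following sense. Call a function on $\RR^n$ an \emph{additive loss} if it is a finite sum $\sum_j\ell_j(\ip{v_j}z)$ with asymmetric linear losses $\ell_j$ and unit vectors $v_j$.

\begin{thm}\label{thm:loss}
Let $L_0$ be the maximum of finitely many linear functions on $\RR^n$, and suppose that $L_0(z)>0$ for $z\ne0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $L_0$ is an additive loss.
\item[(b)] For every additive loss $M$ and every nondegenerate normal vector $Z$ with mean zero, the loss $L=L_0+M$ satisfies $\Va[L(Z+C)]\le\Va[L(Z)]$.
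\end{enumerate}
\end{thm}

When $S$ is constant, Theorem~\ref{thm:main} follows quickly from the classical method of differentiating a normal expectation with respect to the correlation \cite{Plackett,Price}. The difficulty lies in the random scale. One cannot simply condition on $S$, because $C$ is not optimal for the conditional distribution. We compare two independent values of $S$ instead, and reduce the theorem to an inequality for the incomplete gamma functions
\[
F_k(x):=\frac{\gamma(k/2,\,x^2/2)}{\Gamma(k/2)},\qquad k=1,2,3,\quad x\ge0,
\]
where $\gamma(a,x):=\int_0^xt^{a-1}e^{-t}dt$. For $0<s\le1$, $|\rho|\le 1$, and $x,y\ge0$, put
\begin{gather*}
D_s(x):=F_1(x/s)-F_1(x),\quad
B_s(x):=\int_s^1F_2(x/\tau)\,d\tau,\quad
T_s(x):=\int_s^1F_3(x/\tau)\,d\tau,\\
R(\rho;x,y):=\frac2\pi\int_0^\rho\frac{\rho-\tau}{\sqrt{1-\tau^2}}
\left\{1-\exp\left(-\frac{x^2-2\tau xy+y^2}{2(1-\tau^2)}\right)\right\}d\tau,\\
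\omega(s):=\begin{cases}s/2,&0<s\le2/5,\\ 1/20,&2/5<s<4/5,\\ 0,&4/5\le s\le1.\end{cases}
\end{gather*}
We use $B_s$ and $T_s$ also for $s=0$. The inequality is the following.

\begin{lem}\label{lem:key}
For $0<s\le1$, $|\rho|\le1$, and $x,y\ge0$, we have
\begin{multline*}
R(\rho;x,y)+\frac2\pi\bigl\{(1-s)(B_s(x)+B_s(y))-B_s(x)B_s(y)\bigr\}\\
+(1-\omega(s))\,\rho\,\bigl\{D_s(x)T_s(y)+D_s(y)T_s(x)\bigr\}\ge0 .
\end{multline*}
\end{lem}

Section~\ref{S2} describes the scope of the assumptions and fixes notation. Section~\ref{S3} determines $C$ and states a formula for the change in the variance. Section~\ref{S4} derives Theorem~\ref{thm:main} from this formula and Lemma~\ref{lem:key}. Theorems~\ref{thm:gg} and \ref{thm:loss} are proved in Section~\ref{S5}, and Lemma~\ref{lem:key} in Section~\ref{S6}. The calculations behind Section~\ref{S3} are collected in Section~\ref{S7}.

\section{Problem statement}\label{S2}

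Our task is to compare $\Va[L(Z+C)]$ with $\Va[L(Z)]$ under (I) and (II). The next two examples show what these assumptions allow.

\begin{ex}[Errors]
Assumption (I) covers the multivariate normal distribution, the multivariate $t$ distribution with more than two degrees of freedom, and the symmetric multivariate Laplace distribution, with any correlation matrix. By Schoenberg's theorem \cite{Schoenberg}, a spherical distribution is a marginal of spherical distributions in all higher dimensions if and only if it is a scale mixture of normal distributions. Hence (I) covers every centered elliptical model with finite variance and no atom at $0$ that can be extended to arbitrarily many predictions.
\end{ex}

\begin{ex}[Losses]\label{ex:loss}
Since
\[
\ell(z)=\frac{k_1+k_2}2\,|z|-\frac{k_2-k_1}2\,z,
\]
every additive loss that is positive away from $0$ has the form (II). Such a loss may charge for the individual errors and also for partial sums or differences of them. In general, the functions $h$ in (II) are the norms that embed isometrically in $L^1$, that is, the support functions of centered full-dimensional zonoids. They include the $\ell^q$ norms for $1\le q\le2$ and all norms on $\RR^2$ (see Ref.~\cite{Bolker}). The Euclidean norm gives the loss $|z|-\ip pz$ with $|p|<1$, which defines Chaudhuri's geometric quantiles \cite{Chaudhuri}.
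\end{ex}

Throughout, $\kappa:=\sqrt{2/\pi}$, $x_+:=\max\{x,0\}$, and $\sgn(0):=1$. The function $F_k$ is the distribution function of the length of a standard normal vector in $\RR^k$. Therefore
\begin{gather}
0\le F_3\le F_2\le F_1\le1,\label{eq:order}\\
F_1'(x)=\kappa e^{-x^2/2},\qquad F_2(x)=1-e^{-x^2/2},\qquad F_3'(x)=\kappa x^2e^{-x^2/2}.\notag
\end{gather}
In particular, $F_3(x)=F_1(x)-xF_1'(x)$. Thus $\frac{d}{d\tau}\{\tau F_1(x/\tau)\}=F_3(x/\tau)$, and
\begin{equation}\label{eq:T}
T_s(x)=F_1(x)-sF_1(x/s),\qquad T_0(x)=F_1(x).
\end{equation}
Let $X$ be a standard normal variable and let $x\ge0$. Integration by parts gives
\begin{equation}\label{eq:stein}
\Ex[X|X+x|]=\Ex[\sgn(X+x)]=F_1(x).
\end{equation}
Moreover, $\frac d{d\tau}\Ex|\tau X+x|=\Ex[X\sgn(\tau X+x)]=\kappa\{1-F_2(x/\tau)\}$ for $\tau>0$, so that
\begin{equation}\label{eq:B}
\Ex|X+x|-\Ex|sX+x|=\kappa\{1-s-B_s(x)\},\qquad 0\le s\le1 .
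\end{equation}
Finally, three properties of $R$ can be read off from its definition.
\begin{enumerate}
\item[(R1)] $R$ is nonnegative, bounded, symmetric in $x$ and $y$, and $O(\rho^2)$ as $\rho\to0$.
\item[(R2)] $R(\rho;x,y)>0$ if $\rho\ne0$ and $(x,y)\ne(0,0)$.
\item[(R3)] If $\rho\le0$, then $R(\rho;x,y)$ is non-decreasing in $x\ge0$ and in $y\ge0$.
\end{enumerate}

\section{Expected value and variance of the total loss}\label{S3}

In this section and the next, we assume (I) and (II).

\subsection{The vector minimizing the expected value}

\begin{lem}\label{lem:C}
The function $c\mapsto\Ex[L(Z+c)]$ has a unique minimizer $C$, characterized by
\begin{equation}\label{eq:C}
p=\int\Ex[\sgn\ip v{Z+C}]\,v\,\mu(dv).
\end{equation}
In particular, $C=0$ if and only if $p=0$.
\end{lem}

\begin{proof}
By Jensen's inequality, $\Ex[L(Z+c)]\ge L(c)$, which tends to infinity with $|c|$. For $\mu$-almost every $v$, the variable $\ip vZ$ has a positive density, so $t\mapsto\Ex|\ip vZ+t|$ is differentiable and strictly convex. Since $h(z)=\{L(z)+L(-z)\}/2>0$ for $z\neq0$, the measure $\mu$ is not carried by a hyperplane through $0$. Hence $\Ex[L(Z+c)]$ is differentiable and strictly convex in $c$, and \eqref{eq:C} says that its gradient vanishes. By symmetry, the gradient at $c=0$ is $-p$.
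\end{proof}

\subsection{Change in the variance}

Multiplying $L$ by a positive constant changes neither $C$ nor the validity of Theorem~\ref{thm:main}. So we may assume that
\[
w(dv):=\sigma_v\,\mu(dv),\qquad \sigma_v:=|A^\top v|,
\]
is a probability measure. Put
\[
\xi_v:=\sgn(\ip vC)\frac{A^\top v}{\sigma_v},\qquad
x_v:=\frac{|\ip vC|}{\sigma_v},\qquad
\rho_{vv'}:=\ip{\xi_v}{\xi_{v'}} .
\]
Then $\xi_v$ is a unit vector, $x_v\ge0$, and
\begin{equation}\label{eq:h}
h(Z)=\int|S\ip{\xi_v}G|\,w(dv),\qquad h(Z+C)=\int|S\ip{\xi_v}G+x_v|\,w(dv).
\end{equation}
For $s>0$, with $X$ standard normal, define
\begin{gather*}
m(s):=\int\Ex|sX+x_v|\,w(dv),\qquad
u(s):=\int F_1(x_v/s)\,\xi_v\,w(dv)\in\RR^n,\\
N(s):=\iint R\bigl(\rho_{vv'};x_v/s,x_{v'}/s\bigr)\,w(dv)\,w(dv')\ge0 .
\end{gather*}
The next two lemmas are proved in Section~\ref{S7}.

\begin{lem}\label{lem:cov}
Let $X$ and $Y$ be jointly normal standard variables with correlation $\rho\in[-1,1]$. For $x,y\ge0$, we have
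\[
\Cov(|X|,|Y|)-\Cov(|X+x|,|Y+y|)=R(\rho;x,y)-\rho F_1(x)F_1(y).
\]
\end{lem}

\begin{lem}\label{lem:var}
Let $S'$ be an independent copy of $S$. Then $A^\top p=\Ex[u(S)]$ and
\[
\Va[L(Z)]-\Va[L(Z+C)]=\tfrac12\Ex[K(S,S')],
\]
where
\begin{align*}
K(s,t)&:=s^2N(s)+t^2N(t)+\kappa^2(t-s)^2-\{m(t)-m(s)\}^2\\
&\qquad+2(s^2+t^2)\ip{u(s)}{u(t)}-s^2|u(s)|^2-t^2|u(t)|^2 .
\end{align*}
\end{lem}

\begin{ex}\label{ex:cov}
Let $X,Y$ be as in Lemma~\ref{lem:cov} and let $\ell(z)=|z|-F_1(1)z$. The optimal correction for each variable is $1$. By Lemma~\ref{lem:cov} and \eqref{eq:stein},
\[
\Cov(\ell(X+1),\ell(Y+1))-\Cov(\ell(X),\ell(Y))=-\rho F_1(1)^2-R(\rho;1,1).
\]
By (R1), this is positive for small negative $\rho$. Hence Corollary~\ref{cor:sum} does not hold term by term.
\end{ex}

\begin{ex}\label{ex:normal}
For normal errors, $S=1$, Lemma~\ref{lem:var} gives
\[
\Va[L(Z)]-\Va[L(Z+C)]=\ip p{\Sigma p}+N(1).
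\]
Since $\Va[L(Z)]=\Va[h(Z)]+\ip p{\Sigma p}$, it follows that $\Va[L(Z+C)]\le\Va[h(Z)]$. In words, the correction removes all of the variance that the asymmetry of the loss had added.

The constant $1$ in front of $\ip p{\Sigma p}$ is the best one valid in all dimensions. Indeed, take unit variances, all correlations equal to $n^{-1/2}$, and $L(z)=\frac1n\sum_i\{|z_i|-F_1(1)z_i\}$. Then $\ip p{\Sigma p}\ge F_1(1)^2n^{-1/2}$, while $N(1)=O(1/n)$ by (R1).
\end{ex}

\section{An inequality for the variance of the total loss}\label{S4}

Theorem~\ref{thm:main} rests on a lower bound for $K$ that holds for each pair of scales.

\begin{lem}\label{lem:K}
For $0<s\le t$, we have
\[
K(s,t)\ge s^2N(s)+st\bigl\{|u(s)|^2+|u(t)|^2\bigr\}.
\]
\end{lem}

\begin{proof}
We use only that the $\xi_v$ are unit vectors and that $x_v\ge0$. Replacing $(s,t,x_v)$ by $(s/t,1,x_v/t)$ divides both sides by $t^2$, so we may take $t=1$. Write $\omega=\omega(s)$, and note that
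\begin{equation}\label{eq:omega}
(s+\omega)^2\le s .
\end{equation}
For $s\le2/5$ this holds because $9s/4\le1$. For $s\ge4/5$ it is clear. In between, the convex function $(s+1/20)^2-s$ is negative, since it is negative at $2/5$ and at $4/5$.

Using \eqref{eq:T}, we introduce the vectors
\[
d:=u(s)-u(1)=\int D_s(x_v)\xi_v\,w(dv),\qquad
q:=u(1)-su(s)=\int T_s(x_v)\xi_v\,w(dv).
\]
Expanding both sides verifies the identity
\begin{align*}
&2(1+s^2)\ip{u(s)}{u(1)}-s^2|u(s)|^2-|u(1)|^2\\
&\qquad=s\{|u(s)|^2+|u(1)|^2\}+2(1-\omega)\ip dq\\
&\qquad\qquad+|(1-s)u(1)+\omega d|^2+\{s-(s+\omega)^2\}|d|^2 .
\end{align*}
The last line is nonnegative by \eqref{eq:omega}. It is therefore enough to show that
\begin{equation}\label{eq:rest}
N(1)+\bigl[\kappa^2(1-s)^2-\{m(1)-m(s)\}^2\bigr]+2(1-\omega)\ip dq\ge0 .
\end{equation}
By \eqref{eq:B}, $m(1)-m(s)=\kappa\int\{1-s-B_s(x_v)\}\,w(dv)$. So the square bracket in \eqref{eq:rest} equals
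\[
\kappa^2\iint\bigl\{(1-s)(B_s(x_v)+B_s(x_{v'}))-B_s(x_v)B_s(x_{v'})\bigr\}\,w(dv)\,w(dv').
\]
Also,
\[
2\ip dq=\iint\rho_{vv'}\bigl\{D_s(x_v)T_s(x_{v'})+D_s(x_{v'})T_s(x_v)\bigr\}\,w(dv)\,w(dv').
\]
Thus \eqref{eq:rest} is the integral with respect to $w\otimes w$ of the inequality in Lemma~\ref{lem:key}, taken at $(\rho,x,y)=(\rho_{vv'},x_v,x_{v'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S_*:=\min\{S,S'\}$. Since $K$ is symmetric, Lemmas~\ref{lem:var} and \ref{lem:K} give
\begin{equation}\label{eq:final}
\Va[L(Z)]-\Va[L(Z+C)]\ge\tfrac12\Ex[S_*^2N(S_*)]+\Ex[S]\,\Ex\bigl[S|u(S)|^2\bigr].
\end{equation}
Both terms on the right are nonnegative. If $\Ex[1/S]<\infty$, the Cauchy--Schwarz inequality gives
\[
\ip p{\Sigma p}=|A^\top p|^2=|\Ex[u(S)]|^2\le\Ex[1/S]\,\Ex\bigl[S|u(S)|^2\bigr].
\]
This proves the stated bound.

If $C=0$, the variances are equal. Suppose that $C\ne0$. Then $\int x_v\,w(dv)=h(C)>0$. Cover the unit sphere by finitely many sets of diameter less than $1$. For one of them, say $U$, the set $\{v: x_v>0,\ \xi_v\in U\}$ has positive measure. Any two points $v,v'$ of this set satisfy $\rho_{vv'}>0$. By (R1) and (R2), $N(s)>0$ for every $s>0$, so the right side of \eqref{eq:final} is positive. The equivalence of $C=0$ and $p=0$ is part of Lemma~\ref{lem:C}.
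\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
The loss $\sum_i\ell_i(z_i)$ satisfies (II) with $p_i=(k_{i2}-k_{i1})/2$, where $\mu$ puts the mass $(k_{i1}+k_{i2})/2$ on the $i$th coordinate vector. Since $Z_i$ is symmetric, \eqref{eq:C} becomes $\Pr(Z_i\le C_i)=k_{i2}/(k_{i1}+k_{i2})$ for all $i$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Limits of the inequality}\label{S5}

Both converse results use the same device. We attach a large symmetric cost to errors that are not corrected. The change in the variance is then dominated by a single covariance.

\subsection{Generalized Gaussian errors}

\begin{proof}[Proof of Theorem~\ref{thm:gg}]
Put $\alpha:=1/(2a)$. If $\alpha\le1$, then $\exp(-r^\alpha)$ is the Laplace transform of a probability measure on $(0,\infty)$, namely a positive stable law or, for $\alpha=1$, a point mass. Hence the density of $Z$ is a mixture of the normal densities with covariances $s^2\Sigma$, $s>0$; for $n=1$ this observation is in Ref.~\cite{West}. As $Z$ has finite second moments, (I) holds and Theorem~\ref{thm:main} applies.

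Let $\alpha>1$. The class (II) is invariant under invertible linear changes of variables, so we may assume that $\Sigma$ is the identity matrix. For $k>0$, consider
\[
L(z):=|z_1|-\tfrac12z_1+k\sum_{i=2}^n|z_i| .
\]
By \eqref{eq:C}, $C=(c,0,\dots,0)$, where $c>0$ does not depend on $k$. With $Y:=\sum_{i\ge2}|Z_i|$, we have
\[
\Va[L(Z+C)]-\Va[L(Z)]=2k\Cov(|Z_1+c|-|Z_1|,\,Y)+(\text{a term independent of }k).
\]
The law of $Z$ is unchanged when the sign of $Z_1$ is reversed, and $\frac12(|z+c|+|z-c|)-|z|=(c-|z|)_+$. So the covariance equals
\[
\Cov\bigl((c-|Z_1|)_+,\ g(|Z_1|)\bigr),\qquad g(x):=\Ex\bigl[Y\bigm| |Z_1|=x\bigr].
\]
Given $|Z_1|=x$, the vector $(Z_2,\dots,Z_n)$ is spherically symmetric. Its length has a density proportional to $r^{n-2}\exp(-(x^2+r^2)^\alpha)$, and $g(x)$ is a fixed positive multiple of the mean of this density. For $x'>x\ge0$, the difference $(x'^2+r^2)^\alpha-(x^2+r^2)^\alpha$ is strictly increasing in $r$, because $\alpha>1$. Hence the ratio of the density for $x'$ to the density for $x$ is strictly decreasing, and $g(x')<g(x)$.

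Thus $g$ is strictly decreasing, and $(c-x)_+$ is non-increasing and not constant. By Chebyshev's association inequality, the covariance is positive. Therefore $\Va[L(Z+C)]>\Va[L(Z)]$ for large $k$.
\end{proof}

In this counterexample the errors $Z_i$ are uncorrelated and have symmetric unimodal densities. Each of the $n$ individual losses satisfies \eqref{eq:one}, and yet their sum does not.

\subsection{Piecewise linear losses}

In statement (b) of Theorem~\ref{thm:loss}, the function $\Ex[L(Z+c)]$ is convex and real analytic in $c$ and tends to infinity with $|c|$. So its minimizer $C$ is unique.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Statement (a) implies (b) by Theorem~\ref{thm:main} and Example~\ref{ex:loss}. For $n=1$, (a) always holds. Assume now that $n\ge2$ and that (b) holds.

Fix a hyperplane through $0$, and choose orthonormal coordinates $z=(z',z_n)$ in which it is $\{z_n=0\}$. Let
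\[
J(z'):=\lim_{\varepsilon\downarrow0}\frac{L_0(z',\varepsilon)+L_0(z',-\varepsilon)-2L_0(z',0)}{2\varepsilon}\ge0
\]
be half the jump of the normal derivative of $L_0$. We first show that $J$ is constant almost everywhere.

Let $G=(G',G_n)$ be standard normal. Fix $\varepsilon>0$ and $c=(c',0)$, and put $Z:=(G',\varepsilon G_n)$. Let $b$ be the gradient of $\Ex[L_0(Z+\cdot)]$ at $c$, and let $\theta_i:=\Ex[\sgn(Z_i+c_i)]\in(-1,1)$. Note that $\theta_n=0$. Choose $\lambda>0$ so large that $|\lambda\theta_i+b_i|<\lambda$ for all $i<n$. For $k>|b_n|$, the function
\[
M(z):=\sum_{i<n}\bigl\{\lambda|z_i|-(\lambda\theta_i+b_i)z_i\bigr\}+k|z_n|-b_nz_n
\]
is an additive loss. The gradient of $\Ex[(L_0+M)(Z+\cdot)]$ vanishes at $c$, so $C=c$ for every such $k$.

Apply (b). The terms of order $k^2$ on the two sides cancel. We divide by $k$ and let $k\to\infty$. All terms of $M$ other than $k|z_n|$ are uncorrelated with $|Z_n|$, both before and after the shift. Hence
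\[
\Cov\bigl(L_0(G'+c',\varepsilon G_n),|G_n|\bigr)\le\Cov\bigl(L_0(G',\varepsilon G_n),|G_n|\bigr).
\]
In the first arguments we may subtract $L_0(G'+c',0)$ and $L_0(G',0)$, respectively, and average over the sign of $G_n$. We then divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $L_0$ is Lipschitz, dominated convergence applies. After cancelling the factor $\Va[|G_n|]$, we obtain
\begin{equation}\label{eq:J}
\Ex[J(G'+c')]\le\Ex[J(G')]\qquad\text{for all }c'\in\RR^{n-1}.
\end{equation}

The function $J$ is bounded, and $J(tz')=J(z')$ for $t>0$. Outside finitely many proper subspaces of $\RR^{n-1}$, the set of linear functions attaining the maximum $L_0(z',0)$ is locally constant, and hence so is $J$. For such a point $z'$, put $c'=tz'$ in \eqref{eq:J} and let $t\to\infty$. As $J(G'+tz')=J(z'+G'/t)\to J(z')$, we get $J(z')\le\Ex[J(G')]$. A function that is almost everywhere at most its mean equals its mean almost everywhere. So $J$ is constant almost everywhere.

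Now let $v_1^\perp,\dots,v_r^\perp$, with $|v_j|=1$, be the distinct hyperplanes on which two different linear functions defining $L_0$ agree. Let $J_1,\dots,J_r\ge0$ be the corresponding constants. The function $L_0(z)-\sum_jJ_j|\ip{v_j}z|$ is continuous, and it is linear on each chamber cut out by these hyperplanes. Its normal derivative does not jump across the common facet of two adjacent chambers. Hence it is given by the same linear function on all chambers, and
\[
L_0(z)=\sum_jJ_j|\ip{v_j}z|-\ip pz
\]
for some $p$. We discard the indices with $J_j=0$. Since $L_0>0$ away from $0$, the point $p$ lies in the interior of the convex body $\sum_jJ_j[-v_j,v_j]$, whose support function is $\sum_jJ_j|\ip{v_j}z|$. So $(1+\delta)p$ lies in this body for some $\delta>0$, and $p=\sum_jt_jJ_jv_j$ with all $|t_j|<1$. Therefore $L_0(z)=\sum_jJ_j\{|\ip{v_j}z|-t_j\ip{v_j}z\}$ is an additive loss.
\end{proof}

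\begin{cor}
Consider all losses $L(z)=\|z\|-\ip pz$ that are positive away from $0$, where $\|\cdot\|$ is an arbitrary norm on $\RR^n$. The inequality $\Va[L(Z+C)]\le\Va[L(Z)]$ holds for all these losses and all nondegenerate normal errors with mean zero if and only if $n\le2$.
\end{cor}

\begin{proof}
For $n\le2$, these losses satisfy (II) by Example~\ref{ex:loss}. For $n\ge3$, take $L_0(z)=\max_i|z_i|$. Its normal derivative across $\{z_1=z_2\}$ jumps where $|z_1|>\max_{i\ge3}|z_i|$, and does not jump where $|z_1|<|z_3|$. For an additive loss, the jump across a hyperplane is constant almost everywhere. So $L_0$ is not additive, and by Theorem~\ref{thm:loss} the inequality fails for some $L_0+M$. This loss is a norm minus a linear function.
\end{proof}

\section{Inequalities for the incomplete gamma functions}\label{S6}

Lemma~\ref{lem:key} is assembled from three estimates. For a fixed $r\in(0,1]$, put
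\[
W(x):=rF_1(x)-\kappa^2B_0(x).
\]

\begin{lem}\label{lem:A}
For $0<s\le1$ and $x\ge0$, we have
\[
(1-\omega(s))D_s(x)\le1-s-\tfrac12B_s(x).
\]
\end{lem}

\begin{lem}\label{lem:B}
For $0<s\le1$ and $x\ge0$, we have
\[
rT_s(x)\le\kappa^2B_s(x)+W(x)_+ .
\]
\end{lem}

\begin{lem}\label{lem:R}
For $x,y\ge0$, we have
\[
\{1-F_1(y)\}W(x)_++\{1-F_1(x)\}W(y)_+\le R(-r;x,y).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We have $D_s\ge0$, $T_s\ge0$, and $0\le B_s\le1-s$. So for $\rho\ge0$ all three terms are nonnegative. Let $\rho=-r<0$ and write $\omega=\omega(s)$. We apply Lemma~\ref{lem:B}, and then Lemma~\ref{lem:A} together with $D_s\le1-F_1$:
\begin{align*}
(1-\omega)\,rD_s(x)T_s(y)&\le\kappa^2(1-\omega)D_s(x)B_s(y)+D_s(x)W(y)_+\\
&\le\kappa^2\bigl\{1-s-\tfrac12B_s(x)\bigr\}B_s(y)+\{1-F_1(x)\}W(y)_+ .
\end{align*}
Add the same inequality with $x$ and $y$ exchanged. By Lemma~\ref{lem:R},
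\begin{multline*}
(1-\omega)\,r\{D_s(x)T_s(y)+D_s(y)T_s(x)\}\\
\le\kappa^2\bigl\{(1-s)(B_s(x)+B_s(y))-B_s(x)B_s(y)\bigr\}+R(-r;x,y).
\end{multline*}
Since $\kappa^2=2/\pi$, this is the assertion.
\end{proof}

\subsection{Inequalities in one variable}

We begin with the bounds
\begin{equation}\label{eq:B0}
F_1(x)\le B_0(x)\le\frac\pi2F_1(x).
\end{equation}
The first follows from $F_1=T_0$ and $F_3\le F_2$. For the second, \eqref{eq:B} with $s=0$ reads
\begin{equation}\label{eq:mean}
\Ex|X+x|-x=\kappa\{1-B_0(x)\}.
\end{equation}
Differentiating in $x$ gives $\kappa B_0'=1-F_1\le1-F_2=F_1'/\kappa$. Since $B_0(0)=F_1(0)=0$, the second bound follows.

\begin{proof}[Proof of Lemma~\ref{lem:A}]
Write $\omega=\omega(s)$ and $\beta=1-\omega$.

\emph{Case $s\ge4/5$.} Here $\omega=0$. For $z\ge0$ we have $2z\le2+z^2/2\le1+e^{z^2/2}$, so $ze^{-z^2/2}\le1-\frac12F_2(z)$. Since $\kappa<4/5\le s$, we obtain
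\[
D_s(x)=\int_s^1\frac\kappa\tau\cdot\frac x\tau\,e^{-x^2/(2\tau^2)}\,d\tau
\le\int_s^1\bigl\{1-\tfrac12F_2(x/\tau)\bigr\}\,d\tau=1-s-\tfrac12B_s(x).
\]

For the other two cases, note that $D_s(x)+T_s(x)=(1-s)F_1(x/s)\le1-s$ by \eqref{eq:T}. It therefore suffices to prove
\begin{equation}\label{eq:suff}
\tfrac12B_s(x)-\beta T_s(x)\le\omega\,(1-s).
\end{equation}

\emph{Case $2/5<s<4/5$.} Here $\beta=19/20$. Put $z_0:=1/(2\beta\kappa)$. For every $z\ge0$,
\[
\tfrac12F_2(z)-\beta F_3(z)=\int_0^zte^{-t^2/2}\bigl(\tfrac12-\beta\kappa t\bigr)dt
\le\int_0^{z_0}t\bigl(\tfrac12-\beta\kappa t\bigr)dt=\frac{\pi}{96\beta^2}<\frac1{20}.
\]
Putting $z=x/\tau$ and integrating over $s\le\tau\le1$ gives \eqref{eq:suff}.

\emph{Case $s\le2/5$.} By \eqref{eq:B0} and \eqref{eq:order},
\[
B_s(x)-\frac\pi2T_s(x)=B_0(x)-\frac\pi2F_1(x)+\int_0^s\Bigl\{\frac\pi2F_3(x/\tau)-F_2(x/\tau)\Bigr\}d\tau\le\Bigl(\frac\pi2-1\Bigr)s .
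\]
Here $\beta\ge4/5>\pi/4$. Hence
\[
\tfrac12B_s(x)-\beta T_s(x)\le\Bigl(\frac\pi4-\frac12\Bigr)s\le\frac3{10}\,s\le\frac s2(1-s),
\]
which is \eqref{eq:suff}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Let $g:=rF_3-\kappa^2F_2$. Then $g(0)=0$ and $g'(z)=\kappa ze^{-z^2/2}(rz-\kappa)$. Thus $g$ first decreases and then increases, and once it is positive it stays positive. We have
\[
rT_s(x)-\kappa^2B_s(x)=\int_s^1g(x/\tau)\,d\tau,\qquad W(x)=\int_0^1g(x/\tau)\,d\tau .
\]
If the first integral is not positive, there is nothing to prove. Otherwise $g(x/\tau)>0$ for some $\tau\ge s$, and hence for all $\tau\in(0,s]$. The first integral is then at most the second.
\end{proof}

\subsection{An inequality in two variables}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Let $X$ and $Y$ be jointly normal standard variables with correlation $-r$. For $x\ge0$ we have $0\le|X+x|-x-X\le|X|-X$, and likewise for $Y$. Hence
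\[
\Ex\bigl[(|X+x|-x-X)(|Y+y|-y-Y)\bigr]\le\Ex\bigl[(|X|-X)(|Y|-Y)\bigr].
\]
The right side equals $\Cov(|X|,|Y|)-r+\kappa^2$. By \eqref{eq:stein} and \eqref{eq:mean}, the left side equals
\[
\Cov(|X+x|,|Y+y|)+rF_1(x)+rF_1(y)-r+\kappa^2\{1-B_0(x)\}\{1-B_0(y)\}.
\]
Using Lemma~\ref{lem:cov}, we obtain
\begin{equation}\label{eq:Rlow}
R(-r;x,y)\ge W(x)+W(y)-rF_1(x)F_1(y)+\kappa^2B_0(x)B_0(y).
\end{equation}

If neither $W(x)$ nor $W(y)$ is positive, the lemma follows from (R1).

Suppose that exactly one of them is positive, say $W(x)$. Then (R3) and the case $y=0$ of \eqref{eq:Rlow} give $R(-r;x,y)\ge R(-r;x,0)\ge W(x)$, which is enough.

Suppose that both are positive. Then $r>\kappa^2$, because $B_0\ge F_1$. By the definition of $W$, the right side of \eqref{eq:Rlow} equals
\begin{multline*}
\{1-F_1(y)\}W(x)+\{1-F_1(x)\}W(y)\\
+(r-\kappa^2)F_1(x)F_1(y)+\kappa^2\{B_0(x)-F_1(x)\}\{B_0(y)-F_1(y)\}.
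\end{multline*}
The second line is nonnegative by \eqref{eq:B0}, and the lemma follows.
\end{proof}

\section{Calculation of the covariance and the variance of the loss}\label{S7}

\subsection{Covariance of two absolute errors}

The following is the method of Plackett \cite{Plackett} and Price \cite{Price}.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Put $\Psi_{x,y}(\rho):=\Cov(|X+x|,|Y+y|)$. For $|\rho|<1$, the joint density $\varphi_\rho$ of $(X,Y)$ satisfies $\partial_\rho\varphi_\rho=\partial_1\partial_2\varphi_\rho$. Integration by parts gives
\begin{align*}
\Psi_{x,y}'(\rho)&=\Ex[\sgn(X+x)\sgn(Y+y)],\\
\Psi_{x,y}''(\rho)&=4\varphi_\rho(-x,-y)=\frac{2}{\pi\sqrt{1-\rho^2}}\exp\left(-\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\right).
\end{align*}
By independence at $\rho=0$, we have $\Psi_{x,y}(0)=0$ and $\Psi_{x,y}'(0)=F_1(x)F_1(y)$. Taylor's formula with integral remainder, applied to $\Psi_{0,0}-\Psi_{x,y}$, proves the lemma for $|\rho|<1$. Both sides are continuous on $[-1,1]$, so it holds for $\rho=\pm1$ as well.
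\end{proof}

\subsection{Variance of the total loss}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The functions $u$ and $N$ are bounded, $m$ is Lipschitz, and $\Ex[S^2]<\infty$. So all the expectations below are finite.

By \eqref{eq:stein}, $\Ex[\sgn\ip v{Z+C}]=\sgn(\ip vC)\Ex[F_1(x_v/S)]$. Applying $A^\top$ to \eqref{eq:C} therefore gives $A^\top p=\Ex[u(S)]$.

Since $h$ is even and $Z$ is symmetric, $h(Z)$ is uncorrelated with $\ip pZ$. Hence
\begin{equation}\label{eq:split}
\Va[L(Z)]-\Va[L(Z+C)]=\Va[h(Z)]-\Va[h(Z+C)]+2\Cov(h(Z+C),\ip pZ).
\end{equation}
By \eqref{eq:h} and \eqref{eq:stein}, $\Ex[h(Z+C)\,G\mid S]=Su(S)$. As $\ip pZ=S\ip{A^\top p}G$, we get
\begin{equation}\label{eq:p1}
2\Cov(h(Z+C),\ip pZ)=2\ip{\Ex[S^2u(S)]}{\Ex[u(S)]}=\Ex\bigl[(S^2+S'^2)\ip{u(S)}{u(S')}\bigr].
\end{equation}

Next we condition the two variances on $S$. The standard normal variables $\ip{\xi_v}G$ and $\ip{\xi_{v'}}G$ have correlation $\rho_{vv'}$. Integrating Lemma~\ref{lem:cov} at $(x,y)=(x_v/S,x_{v'}/S)$ with respect to $w\otimes w$ gives
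\begin{equation}\label{eq:p2}
\Va[h(Z)\mid S]-\Va[h(Z+C)\mid S]=S^2\{N(S)-|u(S)|^2\}.
\end{equation}
The conditional means are $\Ex[h(Z)\mid S]=\kappa S$ and $\Ex[h(Z+C)\mid S]=m(S)$, and
\begin{equation}\label{eq:p3}
\Va[\kappa S]-\Va[m(S)]=\tfrac12\Ex\bigl[\kappa^2(S-S')^2-\{m(S)-m(S')\}^2\bigr].
\end{equation}
By the law of total variance, the right side of \eqref{eq:split} is the sum of \eqref{eq:p1}, the expectation of \eqref{eq:p2}, and \eqref{eq:p3}. This sum is $\frac12\Ex[K(S,S')]$.
\end{proof}

\end{document}
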